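\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\n}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\xr}{x_{\mathrm{ref}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spr}{spr}
\allowdisplaybreaks

\begin{document}
\title[Randomly wired hyperbolic networks]{Domain-uniform stabilizability and spatial decay of perturbations in randomly wired hyperbolic networks}
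\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A chain of transport equations can be stabilized uniformly in its length exactly when the gaps between its control access points are bounded. On networks with cycles, closeness to an actuator is not enough. We prove that it is enough for almost every wiring of a repeated stabilizable cell. Take $n$ copies of a finite network of transport equations with arbitrary linear junction conditions, and reconnect the copies of each pipe at random. The result is stabilizable in $L^2$, with constants independent of $n$ and with probability tending to one, if and only if the cell is stabilizable and a nonnegative matrix, indexed by the pipes that no control reaches, has spectral radius below one. If all pipes are reached, the supremum of the attainable decay rates is that of the cell, even with one actuator per cell. The latter conclusion also holds for $2\times2$ balance laws with counter-propagating waves and almost all junction matrices, on connected loop-free cells with degrees at least three and at least one actuator. In the stabilizable cases, perturbations of the linear-quadratic optimal boundary control problem decay exponentially in space, uniformly in $n$.
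\end{abstract}

\maketitle

\section{Introduction}

In the optimal control of a large spatial system one wants local disturbances to have local effects. Results of this kind are known for graph-structured programs~\cite{SAZ}, for networked regulators~\cite{SLQ,GS} and for partial differential equations~\cite{GSW,GOSW}. They all assume a property whose constants do not deteriorate as the system grows. For evolution equations it is \emph{domain-uniform stabilizability}: each initial state admits a control with
\begin{equation}\label{eq:stab}
 \n{x(t)}\le Me^{-kt}\n{x^0}\qquad\forall\,t\ge0,
\end{equation}
where $M,k>0$ do not depend on the domain.

Oppeneiger, Schaller and Worthmann~\cite{OSW} showed that a chain of transport equations with boundary and point controls has this property if and only if the gaps between control access points are bounded. They observed the resulting spatial decay numerically and proposed more complex networks as the next step. There a new difficulty appears. Waves that follow different routes interfere, and they may cancel at every actuator. For one fixed network there are spectral conditions and constructive designs, see~\cite{BAB} and its references, but the constants depend on the network. Bounds independent of the size are usually derived from dissipation inequalities for the individual components~\cite{BaCo,LCD}. Such inequalities hold regardless of how components of the same type are wired, so they cannot succeed if a single wiring is bad.

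We determine what happens for typical wirings. Our networks are the random lifts~\cite{AL} of a fixed finite network, called the \emph{cell}. The following statements hold in $L^2$, with probability tending to one and with constants independent of the number of copies.
\begin{itemize}
\item For transport equations we characterize domain-uniform stabilizability and find the best decay rate (Theorem~\ref{thm:transport}). If every pipe lies downstream of an actuator, the large network has the same best rate as the cell. No passivity, positivity or smallness is assumed, and one actuator may serve arbitrarily many pipes.
\item Equality of the best rates extends to systems of balance laws that satisfy an algebraic accessibility condition (Theorem~\ref{thm:main}). For $2\times2$ systems with counter-propagating waves it holds for almost all junction matrices, if the cell is connected, loop-free, of minimum degree at least three and has an actuator (Theorem~\ref{thm:twoway}).
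\item If an accessible cell with invertible junction matrices is exactly controllable, so is the large network, in bounded time and at bounded cost (Corollary~\ref{cor:exact}).
\end{itemize}
For any family of wirings, domain-uniform stabilizability is moreover equivalent to uniform spatial decay in optimal boundary control (Theorem~\ref{thm:decay}). Randomness cannot be dropped from the results above. We exhibit an open set of exactly controllable cells whose cubic lattice wirings are not domain-uniformly stabilizable.

The theorem of Bordenave and Collins~\cite{BoCo} reduces the problem to an operator on a free group. Our main step, Proposition~\ref{prop:tree}, shows that a strict dimension count forces this operator to be bounded below, whatever the size of its coefficients. Related counts govern \emph{kernels} of operators on covering graphs and free groups~\cite{Fr,BGM,MSY}. Lower bounds are known in special cases, such as Kesten's theorem~\cite{Ke} and bipartite biregular graphs~\cite{BDH}. Our proof combines von Neumann dimension, a least-norm argument on the tree and Haagerup's inequality~\cite{Ha}.

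Section~\ref{sec:problem} introduces the model and Section~\ref{sec:reduction} carries out the reduction. Section~\ref{sec:accessible} contains the main estimate, which Sections~\ref{sec:transport} and~\ref{sec:twoway} apply to transport equations and to $2\times2$ systems. Optimal control is treated in Section~\ref{sec:ocp}, and the lattice example in Section~\ref{sec:example}.

\section{Problem Statement}\label{sec:problem}

A cell is a finite graph with pipes $e\in\{1,\dots,d\}$ and junctions $v$. Loops and parallel pipes are allowed. Pipe $e$ is an interval $(0,\ell_e)$ leading from a junction $v_0(e)$ to a junction $v_1(e)$. Its state $x_e(\omega,t)\in\C^{r_e}$ satisfies
\begin{equation}\label{eq:pde}
 \dot x_e=-\Lambda_ex_e'+Q_ex_e,
\end{equation}
where $\Lambda_e$ and $Q_e$ are constant matrices and $\Lambda_e$ is real, diagonal and invertible. A component with positive speed enters the pipe at $\omega=0$ and leaves it at $\omega=\ell_e$. For negative speed the ends are interchanged. At a junction $v$, the boundary values that enter pipes form a vector $x_v^\inn$, and those that leave pipes form $x_v^\out$. The coupling condition is
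\begin{equation}\label{eq:coupling}
 x_v^\inn(t)=K_vx_v^\out(t)+B_vu_v(t)
\end{equation}
with arbitrary matrices $K_v,B_v$. The control access points are the junctions with $B_v\ne0$. We write the conditions of all junctions together as $x^\inn=Kx^\out+Bu$. For real data, real controls are obtained by taking real parts.

A \emph{wiring} of size $n$ is a tuple $\pi=(\pi_1,\dots,\pi_d)$ of permutations of $\{1,\dots,n\}$. The network $G_\pi$ has junctions $(v,i)$ and pipes $(e,i)$, and pipe $(e,i)$ leads from $(v_0(e),i)$ to $(v_1(e),\pi_ei)$. Each copy obeys \eqref{eq:pde} or \eqref{eq:coupling} with the data of its original, and each junction has its own control. The state space $X$ is the $L^2$-space over all pipes. For $n=1$ we recover the cell. A \emph{random wiring} consists of independent uniformly distributed permutations.

\begin{definition}[Domain-uniform stabilizability]
Let $M,k>0$. The network $G_\pi$ is $(M,k)$-stabilizable if each $x^0\in X$ admits a square-integrable control for which \eqref{eq:stab} holds. It is stabilizable if this is true for some $M,k$. The randomly wired networks are domain-uniformly stabilizable with rate $k$ if there is $M$ such that
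\[
 \lim_{n\to\infty}\mathbb P\big(G_\pi\text{ is $(M,k)$-stabilizable}\big)=1 .
\]
\end{definition}

We denote by $k_1\in[0,\infty]$ the supremum of the rates with which the cell is stabilizable, where $\sup\emptyset=0$. Constants may depend on the cell, but never on $n$ or $\pi$. A \emph{strip} is a set $\{\lambda\in\C:\sigma_-\le\re\lambda\le\sigma_+\}$ with $\sigma_\pm\in\R$.

\section{Reduction to the free group}\label{sec:reduction}

We first express stabilizability through a matrix built from boundary values. Then we let $n\to\infty$.

\medskip\noindent\textbf{State space form and adjoint}.
For $u=0$ the network generates a strongly continuous semigroup $S(t)$ on $X$, see~\cite[Appendix~A]{BaCo}. Let $A$ be its generator. For a function $z$ of class $H^1$ on each pipe, put $\zeta=|\Lambda|z$. Integration by parts gives
\[
 A^*z=\Lambda z'+Q^*z,\qquad D(A^*)=\{z:\zeta_v^\out=K_v^*\zeta_v^\inn\text{ at all junctions}\}.
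\]
With $\cC z=(B_v^*\zeta_v^\inn)_v$, controlled solutions are characterized by
\begin{equation}\label{eq:weak}
 \tfrac{\mathrm d}{\mathrm dt}\ip{x}{z}=\ip{x}{A^*z}+\ip{u}{\cC z}\qquad\forall\,z\in D(A^*).
\end{equation}
Thus $x(T)=S(T)x^0+\Psi_Tu$, where $\Psi_T^*z=\cC S^*(T-\cdot)z$, cf.~\cite{TW}. There are constants $C$, $\sigma_0\ge0$ and $\vartheta_T>0$ with
\begin{equation}\label{eq:growth}
 \n{S(t)}\le Ce^{\sigma_0t},\qquad \n{\Psi_T}^2\le\vartheta_T .
\end{equation}
To see this, weight each component of $z(t)=S^*(t)z_0$ by the affine function that equals $1$ at its ``out'' end and $R$ at its ``in'' end. For large $R$, depending only on the cell, the weighted energy $E$ satisfies $\dot E\le CE-|\zeta^\inn|^2$. Gronwall's inequality gives \eqref{eq:growth}.

Let $Y=\bigoplus_e(\C^{r_e}\oplus\C^{r_e})$ be the space of boundary values $y=(y_{e,0},y_{e,1})_e$ of the cell. Regrouping the entries as $(y^\inn,y^\out)$, we define the space of adjoint boundary values that the actuators do not see,
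\[
 N=\{y\in Y:\ y^\out=K^*y^\inn,\ B^*y^\inn=0\}.
\]
On pipe $e$, the equation $\Lambda_ez'+Q_e^*z=\lambda z$ means $\zeta(\omega)=\Phi_e(\lambda,\omega)\zeta(0)$, where
\[
 \Phi_e(\lambda,\omega)=|\Lambda_e|\exp\big(\omega\Lambda_e^{-1}(\lambda-Q_e^*)\big)|\Lambda_e|^{-1}.
\]
These matrices and their inverses are bounded on strips, because $\mathrm i(\im\lambda)\Lambda_e^{-1}$ is skew-Hermitian. Write $\Phi(\lambda)=(\Phi_e(\lambda,\ell_e))_e$. For each strip $\Sigma$, the closure of $\Phi(\Sigma)$ is a compact set of tuples of invertible matrices. We denote the union of these closures by $\cT$.

For a tuple of matrices $\Phi=(\Phi_e)_e$ and permutations $\pi_e$ of a set $I$, define an operator $D$ on $\ell^2(I;Y)$ by
\begin{equation}\label{eq:D}
 (Dy)_e(i)=y_{e,1}(\pi_ei)-\Phi_ey_{e,0}(i).
\end{equation}
Let $\gamma_\pi(\Phi)$ be the largest $\gamma\in[0,1]$ such that $\n{Dy}\ge\gamma\n y$ for all $y\in\ell^2(I;N)$. It is $1$-Lipschitz in $\Phi$ for the norm $\max_e\n{\Phi_e}$.

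\medskip\noindent\textbf{A frequency criterion with uniform constants}.
The next proof uses a time cutoff, as in~\cite{BZ}, together with a slowly varying weight. The link between inequalities of the form \eqref{eq:obs} and stabilizability is due to Tr\'elat, Wang and Xu~\cite{TWX}.

\begin{lem}\label{lem:freq}
\begin{itemize}
\item[(a)] If $G_\pi$ is $(M,k)$-stabilizable and $\Sigma\subset\{\re\lambda>-k\}$ is a strip, then $\gamma_\pi(\Phi(\lambda))\ge c$ on $\Sigma$, where $c=c(M,k,\Sigma)>0$.
\item[(b)] Let $0<k<k'$ and $\gamma_\pi(\Phi(\lambda))\ge c>0$ for $-k'\le\re\lambda\le\sigma_0+1$. Then
\begin{equation}\label{eq:obs}
 \n{S^*(T)z}\le Ce^{-k'T}\n z+C_T\n{\Psi_T^*z}\qquad\forall\,z\in X,\ T\ge T_0 .
\end{equation}
Here $C,T_0$ depend on $c,k'$, and $C_T$ depends also on $T$. Moreover, $G_\pi$ is $(M,k)$-stabilizable by a linear sampled-data feedback of finite range. The constant $M$ and the period, gain and range of the feedback are bounded in terms of $c,k,k'$.
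\end{itemize}
\end{lem}

\begin{proof}
\textbf{(a):} Let $\lambda\in\Sigma$ and let $y$ take values in $N$. On pipe $(e,i)$ define $z=|\Lambda_e|^{-1}\zeta$ by
\[
 \zeta(\omega)=\Phi_e(\lambda,\omega)\Big(y_{e,0}(i)+\frac{\omega}{\ell_e}\Phi_e(\lambda,\ell_e)^{-1}(Dy)_e(i)\Big).
\]
The boundary values of $\zeta$ at the junctions of copy $i$ form the vector $y(i)$. Hence $z\in D(A^*)$ and $\cC z=0$. Furthermore,
\[
 \n{(A^*-\lambda)z}\le C\n{Dy},\qquad \n y\le C(\n z+\n{Dy}).
\]
Stabilize the initial state $x^0=z$. By \eqref{eq:weak}, the derivative of $e^{-\bar\lambda t}\ip{x(t)}z$ is $e^{-\bar\lambda t}\ip{x(t)}{(A^*-\lambda)z}$. Integration over $t\ge0$ gives
\[
 \n z\le\frac{M}{k+\re\lambda}\n{(A^*-\lambda)z},
\]
and (a) follows.

\textbf{(b):} Let $z\in D(A^*)$ and $f=(A^*-\lambda)z$. Let $\tilde y(i)\in Y$ collect the boundary values of $\zeta$ at copy $i$, and let $y(i)$ be its orthogonal projection onto $N$. Since $\tilde y^\out=K^*\tilde y^\inn$ and $Y$ is finite-dimensional, $\n{y-\tilde y}\le C\n{\cC z}$. Variation of constants gives $\n{D\tilde y}\le C\n f$ and $\n z\le C(\n{\tilde y}+\n f)$. The hypothesis therefore yields $H$ with
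\begin{equation}\label{eq:hautus}
 \n z\le H\big(\n{(A^*-\lambda)z}+\n{\cC z}\big),\qquad -k'\le\re\lambda\le\sigma_0+1 .
\end{equation}

Let $w\in C^1(\R;X)\cap C(\R;D(A^*))$ have compact support. For constant $\sigma\in[-k',\sigma_0+1]$, Plancherel's theorem and \eqref{eq:hautus} give
\[
 \n w_{L^2}\le H\big(\n{\dot w+\sigma w-A^*w}_{L^2}+\n{\cC w}_{L^2}\big).
\]
Now let $\sigma(t)$ take values in this interval and satisfy $|\dot\sigma|\le\varepsilon^2$. Fix $\chi\in C_c^\infty(-1,1)$ with $\n\chi_{L^2}=1$, and put $\chi_s(t)=\varepsilon^{1/2}\chi(\varepsilon(t-s))$. Apply the last estimate to $\chi_sw$ with the constant $\sigma(s)$, and take the $L^2$-norm in $s$. On the support of $\chi_s$ we have $|\sigma(t)-\sigma(s)|\le\varepsilon$, so the error terms are at most $H\varepsilon(1+\n{\chi'}_{L^2})\n w_{L^2}$. For a small $\varepsilon=\varepsilon(H)$ we obtain
\begin{equation}\label{eq:carleman}
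 \n w_{L^2}\le2H\big(\n{\dot w+\sigma(\cdot)w-A^*w}_{L^2}+\n{\cC w}_{L^2}\big).
\end{equation}

Let $t_0\ge2$ and $R\ge1$. Take $\sigma=-k'$ up to time $t_0$, then increase it with slope $\varepsilon^2$ to $\sigma_0+1$ and keep it there. Its primitive $\varphi(t)=\int_0^t\sigma$ satisfies
\[
 \varphi(t)\ge-k't_0+(\sigma_0+1)(t-t_0)-C\qquad(t\ge t_0).
\]
Let $\theta$ be smooth, supported in $[0,t_0+R]$ and equal to one on $[1,t_0+R-1]$, with $|\dot\theta|\le2$. For $z(t)=S^*(t)z_0$, $z_0\in D(A^*)$, apply \eqref{eq:carleman} to $w=\theta e^{-\varphi}z$. Here $\dot w+\sigma w-A^*w=\dot\theta e^{-\varphi}z$. Restricting the left side to $[t_0-1,t_0]$ and using \eqref{eq:growth}, we find
\[
 e^{k't_0}\n{z(t_0)}\le C\n{z_0}+Ce^{-R}e^{k't_0}\n{z(t_0)}+C_{t_0,R}\n{\cC z}_{L^2(0,t_0+R)},
\]
with $C$ independent of $t_0$ and $R$. Fix $R$ with $Ce^{-R}\le\frac12$ and set $T=t_0+R$. Then \eqref{eq:obs} follows from \eqref{eq:growth} and density.

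Finally choose $T\ge T_0$ such that the constant in \eqref{eq:obs} satisfies $2Ce^{-k'T}\le e^{-kT}$. Put $\Gamma=\Psi_T\Psi_T^*$ and $J=I-\Gamma/\vartheta_T$. The control
\[
 u=-\vartheta_T^{-1}\Psi_T^*(I+J+\dots+J^{j-1})S(T)x^0
\]
gives $x(T)=J^jS(T)x^0$. By \eqref{eq:obs} we have $S(T)S(T)^*\le\frac12e^{-2kT}+2C_T^2\Gamma$. Since $s(1-s)^{2j}\le1/(2j)$ on $[0,1]$,
\[
 \n{J^jS(T)}^2\le\tfrac12e^{-2kT}+C_T^2\vartheta_T/j\le e^{-2kT}
\]
for a large fixed $j$. Repeating this control with period $T$ gives \eqref{eq:stab}. Its range is bounded because $S(T)$, $\Psi_T$ and $\Psi_T^*$ each move supports by at most $T\max_e\n{\Lambda_e}$.
\end{proof}

\noindent\textbf{The limit of large random wirings}.
Let $\F$ be the free group on generators $a_1,\dots,a_d$. We write $\gamma_\infty$ for $\gamma_\pi$ when $I=\F$ and $\pi_eg=ga_e$, and $\gamma_1$ when $I$ is a single point. Define
\[
 k_\infty=\sup\Big\{k>0:\ \inf_{\lambda\in\Sigma}\gamma_\infty(\Phi(\lambda))>0\text{ for all strips }\Sigma\subset\{\re\lambda>-k\}\Big\}.
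\]
We use the following theorem of Bordenave and Collins~\cite{BoCo}. Restrict $d$ independent uniform $n\times n$ permutation matrices to the vectors of mean zero. Then the norm of any fixed polynomial in these matrices and their adjoints, with matrix coefficients, converges in probability to the norm of the same polynomial in the unitaries $(U_eh)(g)=h(ga_e)$ on $\ell^2(\F)$.

\begin{thm}\label{thm:threshold}
Let $k_*=\min\{k_1,k_\infty\}$. The randomly wired networks are domain-uniformly stabilizable with every rate $0<k<k_*$. For $k>k_*$ and any $M$, the probability that $G_\pi$ is $(M,k)$-stabilizable tends to zero.
\end{thm}

\begin{proof}
Regard $D$ as an operator on $N$-valued functions. It respects the splitting into constant functions and functions of mean zero. Apply the cited theorem to $c_0I-D^*D$ with a large constant $c_0$. This gives
\begin{equation}\label{eq:limit}
 \gamma_\pi(\Phi)\to\min\{\gamma_1(\Phi),\gamma_\infty(\Phi)\}\quad\text{in probability}.
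\end{equation}
By the Lipschitz bound and a finite net, the convergence is uniform on bounded sets of tuples $\Phi$.

Let $k<k'<k_*$. On the strip $-k'\le\re\lambda\le\sigma_0+1$, the limit in \eqref{eq:limit} is at least some $2c>0$. This follows from Lemma~\ref{lem:freq}(a) for the cell and the definition of $k_\infty$. With probability tending to one, $\gamma_\pi(\Phi(\lambda))\ge c$ on the whole strip, and Lemma~\ref{lem:freq}(b) applies.

If $G_\pi$ is $(M,k)$-stabilizable, so is the cell: put the same initial state on all copies and average the controlled solution over the copies. This settles the case $k>k_1$. If $k>k_\infty$, take a strip $\Sigma\subset\{\re\lambda>-k\}$ on which $\gamma_\infty(\Phi(\lambda))$ has infimum zero. With $c$ from Lemma~\ref{lem:freq}(a), choose $\lambda\in\Sigma$ such that $\gamma_\infty(\Phi(\lambda))<c$ and use \eqref{eq:limit}.
\end{proof}

\section{Accessible cells}\label{sec:accessible}

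We now show that an algebraic condition implies $k_\infty=\infty$. Its name is borrowed from structural controllability~\cite{Lin}, because for transport equations it says that every pipe can be reached from an actuator.

\begin{definition}[Accessibility]
The cell is accessible if, for all $\Phi\in\cT$ and all subspaces $V_e\subset\C^{r_e}$ that are not all zero,
\begin{equation}\label{eq:count}
 \dim\{y\in N:\ y_{e,0}\in V_e,\ y_{e,1}\in\Phi_eV_e\ \ \forall\,e\}<\sum_e\dim V_e .
\end{equation}
\end{definition}

\noindent\textbf{The estimate on the tree}.
We need two classical facts. The first is Haagerup's inequality~\cite[Lemma~1.4]{Ha}: if $b$ is supported on reduced words of length $j$, then
\begin{equation}\label{eq:haagerup}
 \n{h*b}_{\ell^2}\le(j+1)\n h_{\ell^2}\n b_{\ell^2}\qquad\forall\,h\in\ell^2(\F).
\end{equation}
It extends to vector-valued $b$ coordinatewise.

The second is that a bounded operator $\ell^2(\F)^p\to\ell^2(\F)^q$ commuting with left translations has a nonzero kernel if $p>q$. Otherwise its polar decomposition would give an isometry $O$ commuting with left translations. If $\mathbf 1$ is the indicator of the identity, then $\n{O_{ij}\mathbf 1}=\n{O_{ij}^*\mathbf 1}$. Summing the squares over $i,j$ gives $p\le q$.

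\begin{prop}\label{prop:tree}
Let $N$ be any subspace of $Y$ and let $\Phi_1,\dots,\Phi_d$ be invertible. If \eqref{eq:count} holds for all subspaces $V_e$ that are not all zero, then $\gamma_\infty(\Phi)>0$.
\end{prop}

\begin{proof}
Put $\cB=N^\perp$. For $b\in\cB$ let $L_e^0b=b_{e,0}$ and $L_e^1b=-\Phi_e^*b_{e,1}$. In the Cayley tree of $\F$, the edge $(g,e)$ leads from $g$ to $ga_e$. Define
\[
 \delta:\ell^2(\F;\cB)\to\bigoplus_e\ell^2(\F;\C^{r_e}),\qquad(\delta b)_e(g)=L_e^0b(g)-L_e^1b(ga_e).
\]
This operator commutes with left translations. We shall show that it is onto. Set
\[
 W_e=\{L_e^0b(1):b\in\ker\delta\},\qquad\cB_W=\{b\in\cB:\ L_e^0b,\,L_e^1b\in W_e\ \ \forall\,e\}.
\]
By translation invariance, every element of $\ker\delta$ takes its values in $\cB_W$.

\smallskip\noindent\textbf{Step 1: $\delta$ maps $\ell^2(\F;\cB_W)$ onto $\bigoplus_e\ell^2(\F;W_e)$.}
Deleting an edge splits the tree into two \emph{branches}. For each of them, we call the deleted edge its stem and the adjacent vertex its root. A \emph{flow} on a branch is a square-summable $\cB_W$-valued function $b$ on its vertices such that $\delta b=0$ on all edges inside the branch. If the stem has type $e$ and the root is $g$, the \emph{input} of the flow is $L_e^0b(g)$ when the stem starts at $g$, and $L_e^1b(g)$ when it ends there.

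Restricting elements of $\ker\delta$ shows that every $w\in W_e$ is the input of a flow. The spaces $W_e$ are finite-dimensional, and up to translation there are only $2d$ branches. So there is $c$ such that every input $w$ is attained by a flow with $\n b^2\le c|w|^2$.

Let $b$ be the flow of least norm with input $w$. Let $t_j$ be the sum of $|b(g)|^2$ over the vertices at distance at least $j$ from the root. The vertices at distance at least $j+1$ form disjoint branches, each attached to a vertex $g$ at distance $j$. On each of them $b$ is a flow whose input is one of the vectors $L_f^0b(g)$, $L_f^1b(g)$. It has least norm for this input, since otherwise we could replace it there and reduce $\n b$. Hence
\[
 t_{j+1}\le c\sum_{g\text{ at distance }j}\ \sum_f\big(|L_f^0b(g)|^2+|L_f^1b(g)|^2\big)\le c'(t_j-t_{j+1}).
\]
It follows that $t_j\le(c'/(1+c'))^jt_0$.

Apply this to the branch with root $1$ and stem $(1,e)$, and extend $b$ by zero. Then $\delta b$ equals $w$ on the stem and vanishes on all other edges. By \eqref{eq:haagerup},
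\[
 \n{h*b}\le\sum_{j\ge0}(j+1)t_j^{1/2}\n h\le C\n h\qquad\forall\,h\in\ell^2(\F).
\]
The function $\delta(h*b)=h*\delta b$ equals $h(g)w$ on the edges $(g,e)$ and vanishes on edges of other types. Letting $w$ run through bases of the spaces $W_e$ completes Step~1.

\smallskip\noindent\textbf{Step 2: $W_e=\C^{r_e}$ for all $e$.}
Put $V_e=W_e^\perp$ and $q=\sum_e\dim V_e$, and suppose that $q>0$. The space $V=\bigoplus_e(V_e\oplus\Phi_eV_e)$ has dimension $2q$, and $\cB_W=(N+V)^\perp$. By \eqref{eq:count}, the orthogonal complement $\cB'$ of $\cB_W$ in $\cB$ satisfies
\[
 \dim\cB'=\dim(N+V)-\dim N=2q-\dim(N\cap V)>q .
\]
Restrict $\delta$ to $\ell^2(\F;\cB')$ and project its values onto $\bigoplus_e\ell^2(\F;V_e)$. By the second fact above, this operator annihilates some $b\ne0$. Thus $\delta b\in\bigoplus_e\ell^2(\F;W_e)$, and Step~1 gives $\tilde b\in\ell^2(\F;\cB_W)$ with $\delta\tilde b=\delta b$. Now $b-\tilde b\in\ker\delta$ takes values in $\cB_W$, and hence so does $b$. This forces $b=0$, a contradiction.

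\smallskip\noindent\textbf{Step 3: Duality.}
By Steps~1 and~2, $\delta$ is onto. Let $y\in\ell^2(\F;N)$ and write $y_0=(y_{e,0})_e$. The open mapping theorem gives $b$ with $\delta b=y_0$ and $\n b\le C\n{y_0}$. Since $\cB\perp N$,
\[
 0=\ip by=\ip{\delta b}{y_0}+\sum_{e,g}\ip{b_{e,1}(ga_e)}{(Dy)_e(g)} .
\]
Therefore $\n{y_0}\le C\n{Dy}$. The components $y_{e,1}$ are then bounded by means of \eqref{eq:D}.
\end{proof}

\noindent\textbf{Characterization of domain-uniform stabilizability}.
For an accessible cell, the only remaining obstruction is the cell itself.

\begin{thm}\label{thm:main}
For an accessible cell, the following are equivalent:
\begin{itemize}
\item[(i)] The randomly wired networks are domain-uniformly stabilizable with some rate.
\item[(ii)] The cell is stabilizable.
\end{itemize}
In this case every rate $0<k<k_1$ is attained domain-uniformly, and no rate $k>k_1$ is.
\end{thm}

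\begin{proof}
Let $\Sigma$ be a strip. By Proposition~\ref{prop:tree}, the continuous function $\gamma_\infty$ is positive on the compact closure of $\Phi(\Sigma)$. Hence $k_\infty=\infty$, and Theorem~\ref{thm:threshold} applies.
\end{proof}

\begin{cor}\label{cor:exact}
Let the cell be accessible and exactly controllable in some finite time, and let all $K_v$ be invertible. Then there are $T,C>0$ such that, with probability tending to one, every state $x^0$ of $G_\pi$ can be steered to every state $x^1$ in time $T$ with $\n u_{L^2}\le C(\n{x^0}+\n{x^1})$.
\end{cor}

\begin{proof}
Reversing time gives a network with data $-\Lambda_e$, $-Q_e$, $K_v^{-1}$. So $S$ is a group, and \eqref{eq:growth} for the reversed network gives $\n{S^*(T)z}\ge ce^{-\sigma_1T}\n z$ with $c>0$, $\sigma_1\ge0$. Here $k_1=k_\infty=\infty$. By the proof of Theorem~\ref{thm:threshold}, inequality \eqref{eq:obs} holds with $k'=\sigma_1+1$, with probability tending to one. For a large fixed $T$ the two estimates give $\n z\le C\n{\Psi_T^*z}$. Thus $\Psi_T$ has a right inverse of norm at most $C$.
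\end{proof}

\section{Transport equations}\label{sec:transport}

Let $r_e=1$, $\Lambda_e=c_e>0$ and $Q_e=0$, and put $\tau_e=\ell_e/c_e$. The coupling conditions of the cell read
\[
 x_e(0,t)=\sum_fK_{ef}x_f(\ell_f,t)+(Bu(t))_e .
\]
Call a pipe $e$ \emph{reached} if there are pipes $e_0,\dots,e_j=e$ such that row $e_0$ of $B$ is nonzero and $K_{e_{i+1}e_i}\ne0$ for all $i<j$. Let $Z$ be the set of pipes that are not reached. The condition $Z=\emptyset$ says that every pipe of every $G_\pi$ lies a bounded distance downstream of an actuator. It is the counterpart of the gap condition in~\cite{OSW}.

For $\sigma\in\R$ define the nonnegative matrix
\[
 P_\sigma=\big(|K_{ef}|^2e^{-2\sigma\tau_f}\big)_{e,f\in Z}.
\]
If $Z=\emptyset$ or $P_0$ is nilpotent, the spectral radius $\spr P_\sigma$ is zero and we put $k_Z=\infty$. Otherwise $\spr P_\sigma$ decreases continuously and strictly from $\infty$ to $0$, and we define $k_Z\in\R$ by $\spr P_{-k_Z}=1$.

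\begin{thm}\label{thm:transport}
For any cell of transport equations, the following are equivalent:
\begin{itemize}
\item[(i)] The randomly wired networks are domain-uniformly stabilizable with some rate.
\item[(ii)] For some $M,k>0$, the probability that $G_\pi$ is $(M,k)$-stabilizable does not tend to zero.
\item[(iii)] The cell is stabilizable and $\spr\big(|K_{ef}|^2\big)_{e,f\in Z}<1$.
\end{itemize}
In this case the supremum of the domain-uniform rates is $\min\{k_1,k_Z\}$. The cell is accessible if and only if $Z=\emptyset$.
\end{thm}

\begin{proof}
\textbf{Accessibility.} We have $N=\{(\eta,K^*\eta):B^*\eta=0\}$, and each $V_e$ is $0$ or $\C$. If $Z'$ is the set of pipes with $V_e=\C$, then \eqref{eq:count} reads
\[
 \dim\{\eta\in\C^{Z'}:\ B^*\eta=0,\ K^*\eta\in\C^{Z'}\}<|Z'| .
\]
This fails exactly when the rows of $B$ in $Z'$ vanish and $K_{ef}=0$ for all $e\in Z'$, $f\notin Z'$. Such a set contains no reached pipe, and $Z$ is such a set. This proves the last claim.

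\textbf{Computation of $k_\infty$.} Let $|\Phi_e|=e^{\sigma\tau_e}$ for all $e$. Every element of $\cT$ has this form. On the free group,
\[
 (Dy)_f=U_f(K^*\eta)_f-\Phi_f\eta_f .
\]
The constraint $B^*\eta=0$ and the components with $f\notin Z$ involve only $\eta_{Z^c}$. They form the operator \eqref{eq:D} for the submatrices of $K,B$ indexed by $Z^c$, in which all pipes are reached. Apply Proposition~\ref{prop:tree} on each left coset of the subgroup generated by $\{a_e:e\notin Z\}$. This gives $\n{\eta_{Z^c}}\le C\n{Dy}$. Consequently $\gamma_\infty(\Phi)>0$ if and only if $I-E$ is bounded below on $\ell^2(\F)^Z$, where
\[
 (E\eta)_f=\Phi_f^{-1}U_f\sum_{e\in Z}\overline{K_{ef}}\,\eta_e .
\]
The entry $(E^j)_{fe}$ is a sum over paths from $f$ to $e$, and distinct paths contribute distinct reduced words of length $j$. The squared moduli of its coefficients therefore sum to $(P_\sigma^j)_{ef}$. By \eqref{eq:haagerup},
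\[
 (P_\sigma^j)_{ef}^{1/2}\le\n{(E^j)_{fe}}\le(j+1)(P_\sigma^j)_{ef}^{1/2}.
\]
Hence $\spr E=(\spr P_\sigma)^{1/2}$.

For $\sigma>-k_Z$ the operator $I-E$ is invertible, so $\gamma_\infty(\Phi)>0$. For $\sigma=-k_Z$ the spectrum of $E$ has a boundary point of modulus one, which is an approximate eigenvalue. Conjugation by the character of $\F$ that sends all generators to $e^{\mathrm i\theta}$ shows that $E$ and $e^{\mathrm i\theta}E$ are unitarily equivalent. So $1$ is an approximate eigenvalue and $\gamma_\infty(\Phi)=0$. By continuity and compactness, $k_\infty=\max\{k_Z,0\}$.

\textbf{(i) $\Leftrightarrow$ (ii) $\Leftrightarrow$ (iii):} By Theorem~\ref{thm:threshold}, each of (i) and (ii) is equivalent to $\min\{k_1,k_Z\}>0$. This is (iii), and the same theorem gives the supremum of the rates.
\end{proof}

\begin{remark}\label{rem:kalman}
Suppose that all travel times equal $\tau$ and that $(K,B)$ satisfies Kalman's rank condition. The cell obeys $x^\inn(t)=Kx^\inn(t-\tau)+Bu(t)$, so it is exactly controllable and $Z=\emptyset$. The randomly wired networks are then domain-uniformly stabilizable with every rate, like the chains with bounded gaps in~\cite{OSW}. Here $B$ may be a single column, while $d$ and the spectral radius of $K$ are arbitrarily large.
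\end{remark}

\section{Counter-propagating waves}\label{sec:twoway}

Linearized models of gas pipes, open channels and transmission lines carry one wave in each direction. We therefore consider $r_e=2$, where the first speed is positive, the second is negative and $Q_e$ is arbitrary. At a junction of degree $q_v$, the matrix $K_v$ has size $q_v\times q_v$. We let $B_v$ have $m_v$ columns, $0\le m_v\le q_v$.

\begin{thm}\label{thm:twoway}
Let the cell be connected and without loops, let $q_v\ge3$ for all $v$, and let $\sum_vm_v\ge1$. Fix the data $\ell_e,\Lambda_e,Q_e$ as above. Then the cell is accessible for Lebesgue almost all real $(K_v,B_v)_v$. For these matrices the conclusions of Theorem~\ref{thm:main} hold.
\end{thm}

\begin{proof}
\textbf{Step 1: One junction.}
We have $N=\bigoplus_vN_v$. Fix $v$ and write $q,m$ for $q_v,m_v$. If $B_v$ has full rank, then $N_v=\{(\eta,K_v^\top\eta):B_v^\top\eta=0\}$ is a subspace of $\C^{2q}$ of dimension $q-m$. For complex matrices this formula parametrizes a Zariski open subset of the Grassmannian. So any given proper algebraic subset is avoided for almost all real matrices.

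Choose a subspace of $\C^2$ at each of the $q$ pipe ends, say $z$ zero spaces, $t$ lines and $h$ planes, and let $V$ be their direct sum. For fixed $V$, the spaces $N_v$ with $\dim(N_v\cap V)=i$ form a Schubert stratum. It is empty or has codimension $i(i+z+m-h)$. Since $V$ ranges over a variety of dimension $t$, for generic $N_v$ the value $i$ occurs only if
\begin{equation}\label{eq:schubert}
 i(i+z+m-h)\le t .
\end{equation}
If equality holds, it occurs for only finitely many $V$. None of their lines is a coordinate axis, because fixing a line leaves only $t-1$ parameters.

Suppose that $2i\ge\dim V=t+2h$. Then the left side of \eqref{eq:schubert} is at least $(\lceil t/2\rceil+h)(\lceil t/2\rceil+z+m)$. Since $z+t+h\ge3$, only the following cases remain:
\begin{itemize}
\item $t=0$ and $V=0$;
\item $t=0$, $V=\C^{2q}$, $m=0$ and $i=q$;
\item $t=2$, $z+h=1$, $m=0$ and $i=1+h$;
\item $t=4$, $z=h=m=0$ and $i=2$.
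\end{itemize}
In each case $2i=\dim V$. In the last two, \eqref{eq:schubert} is an equality. So at each pipe end the lines involved belong to a finite list that contains no coordinate axis.

\smallskip\noindent\textbf{Step 2: The whole cell.}
Assume that all junctions are generic and that \eqref{eq:count} fails. Summing $2i\le\dim V$ over the junctions shows that equality holds at each of them. If no $V_e$ is a line, connectedness forces the second case at all junctions. This contradicts $\sum_vm_v\ge1$. Hence some junction has $t\ge2$. As there are no loops, we find two distinct pipes $e,f$ with
\begin{equation}\label{eq:lines}
 \Phi_el_e=l_e',\qquad\Phi_fl_f=l_f',
\end{equation}
where the four lines belong to the lists at the respective pipe ends.

\smallskip\noindent\textbf{Step 3: Excluding \eqref{eq:lines}.}
For each pipe $e$, multiply by $\beta_e>0$ the row of $(K,B)$ that defines the wave entering at $\omega=\ell_e$. This divides the slopes of the listed lines at that end by $\beta_e$, and it changes no other list. These slopes are finite and nonzero. We claim that, for fixed pipes and list entries, \eqref{eq:lines} has a solution $\Phi\in\cT$ only for a null set of $\beta$.

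Consider first $\Phi=\Phi(\lambda)$. The slope of $\Phi_el_e$ is a holomorphic map of $\lambda$ into the Riemann sphere. For all $\beta_e$ with at most one exception, the first equation thus has only countably many solutions $\lambda$. Each of them allows at most one $\beta_f$.

Every other $\Phi\in\cT$ is a limit of $\Phi(\lambda)$ with $|\im\lambda|\to\infty$ and $\re\lambda\to\sigma\in\R$. The two speeds $c_1,c_2$ of pipe $e$ are distinct. Perturbation theory for simple eigenvalues shows that the limit $\Phi_e$ is diagonal, with entries of modulus $\exp(\ell_e(\sigma-\re(Q_e)_{jj})/c_j)$, $j=1,2$. So $\Phi_e$ multiplies the modulus of a slope by a strictly monotone function of $\sigma$. Given $\beta_e$, the first equation determines $\sigma$, and the second then determines $\beta_f$. This proves the claim.

Among the matrices with all $B_v$ of full rank, those violating accessibility form a Borel set, since $\cT$ is $\sigma$-compact and the Grassmannians are compact. We have shown that, for almost every $(K,B)$, almost every row scaling lies outside this set. Row scalings are invertible linear maps, so the set is null by Fubini's theorem.
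\end{proof}

\section{Optimal boundary control}\label{sec:ocp}

We return to an arbitrary cell. Fix $\alpha>0$. Given $T>0$, $x^0\in X$ and $f,\xr\in L^2(0,T;X)$, consider
\[
 \min_{(x,u)}\ \frac12\int_0^T\n{x(t)-\xr(t)}^2+\alpha|u(t)|^2\,\mathrm dt
\]
on $G_\pi$, subject to $\dot x=-\Lambda x'+Qx+f$, the conditions \eqref{eq:coupling} and $x(0)=x^0$. The unique minimizer depends linearly on $(x^0,f,\xr)$, so these data may be read as perturbations. We adapt the scaling argument of~\cite{GSW,GOSW} to boundary control.

\begin{thm}\label{thm:decay}
For any family of wirings of a fixed cell, the following are equivalent:
\begin{itemize}
\item[(i)] There are $M,k>0$ such that all networks of the family are $(M,k)$-stabilizable.
\item[(ii)] There are $C,\mu>0$ such that, for all networks of the family, all $T>0$ and all real $1$-Lipschitz functions $\varrho$ on the metric graph, the minimizer satisfies
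\begin{multline*}
 \sup_t\n{e^{\mu\varrho}x(t)}+\n{e^{\mu\varrho}x}_{L^2}+\n{e^{\mu\varrho}u}_{L^2}\\
 \le C\big(\n{e^{\mu\varrho}x^0}+\n{e^{\mu\varrho}f}_{L^2}+\n{e^{\mu\varrho}\xr}_{L^2}\big).
\end{multline*}
\end{itemize}
In particular, if the randomly wired networks are domain-uniformly stabilizable, this estimate holds with fixed $C,\mu$ and with probability tending to one.
\end{thm}

Taking for $\varrho$ the distance to the support of the data, truncated at $r$, shows that the response beyond distance $r$ is at most $Ce^{-\mu r}$ times the size of the data.

\begin{proof}
\textbf{(i) $\Rightarrow$ (ii):} Parts (a) and (b) of Lemma~\ref{lem:freq} provide a linear sampled-data feedback that contracts the state by a fixed factor in each period. Apply it in the presence of the source $f$. Summing the resulting geometric convolution gives a feasible pair with
\begin{equation}\label{eq:feasible}
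 \n x_{L^2}+\n u_{L^2}\le C(\n{x^0}+\n f_{L^2}),
\end{equation}
where $C$ is independent of $T$.

A feasible pair $(x,u)$ is optimal if and only if there is $p\in L^2(0,T;X)$ with
\begin{equation}\label{eq:opt}
 \ip{\hat f}p=\ip{\hat x}{x-\xr}+\alpha\ip{\hat u}u
\end{equation}
for all solutions $\hat x$ with control $\hat u$, source $\hat f$ and zero initial value. Indeed, $\hat f=0$ gives the first-order condition, and $\hat u=0$ defines $p$. Comparison with the pair in \eqref{eq:feasible} bounds the optimal $x$ and $u$ in $L^2$. Next take $\hat f=p$ in \eqref{eq:opt}, with $(\hat x,\hat u)$ as in \eqref{eq:feasible}. This bounds $p$. To bound $x(t)$, propagate from $x(s)$ by \eqref{eq:growth} and average over $s\in[t-1,t]$, or start from $x^0$ if $t\le1$. Altogether,
\begin{equation}\label{eq:unweighted}
 \sup_t\n{x(t)}+\n x_{L^2}+\n u_{L^2}+\n p_{L^2}\le C_0\big(\n{x^0}+\n f_{L^2}+\n{\xr}_{L^2}\big).
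\end{equation}

The weight $w=e^{\mu\varrho}$ is scalar and continuous at the junctions, so it preserves the coupling conditions. If $(x,u)$ is a solution with source $f$, then $(wx,wu)$ is a solution with source $w(f+\mu\varrho'\Lambda x)$. Apply this both to the minimizer and to the test solutions in \eqref{eq:opt}. It follows that $(wx,wu)$ is optimal, with multiplier $wp$, for the data
\[
 wx^0,\qquad wf+\mu\varrho'\Lambda wx,\qquad w\xr+\mu\varrho'\Lambda wp .
\]
All norms are finite because the network is finite. For $\mu C_0\max_e\n{\Lambda_e}\le\frac12$, the additional terms are absorbed in \eqref{eq:unweighted}.

\textbf{(ii) $\Rightarrow$ (i):} Take $\varrho=0$, $f=\xr=0$ and $T=8C^2$. The minimizer is bounded by $C\n{x^0}$, and $\n{x(t)}\le\frac12\n{x^0}$ for some $t\in[T/2,T]$. Restarting at this time and iterating gives \eqref{eq:stab} with $M=2C$ and $k=(\ln2)/T$, with a square-integrable control.
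\end{proof}

\section{Example}\label{sec:example}

We compare two ways of wiring the same cell. It has one junction and three loops, each carrying a transport equation with travel time one, and
\[
 K=\kappa\begin{pmatrix}0&0&-1\\1&0&0\\0&1&0\end{pmatrix},\qquad B=\begin{pmatrix}1\\1\\1\end{pmatrix},\qquad\kappa>1 .
\]
In every $G_\pi$, each pipe starts at an actuator.

\medskip\noindent\textbf{Random wiring}.
The matrix $K$ is invertible and $\det(B,KB,K^2B)=4\kappa^3\ne0$. By Remark~\ref{rem:kalman} and Corollary~\ref{cor:exact}, the networks are domain-uniformly stabilizable with every rate, and with probability tending to one they are exactly controllable in bounded time and at bounded cost. The same holds for all nearby pairs $(K,B)$.

\medskip\noindent\textbf{Lattice wiring}.
Let $I=(\mathbb Z/q\mathbb Z)^3$ and let $\pi_e$ be the shift in direction $e$. With $s=e^{2\pi\mathrm i/3}$ and $\eta=(1,s,s^2)$ we have $B^*\eta=0$ and $K^*\eta=\kappa s(\eta_1,\eta_2,-\eta_3)$. For even $q$ and $e^\lambda=\kappa s$, the function
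\[
 y(i)=(-1)^{i_3}(\eta,K^*\eta)
\]
satisfies $Dy=0$. Since $\re\lambda>0$, Lemma~\ref{lem:freq}(a) shows that this network is not stabilizable. The function $y$ lifts to every finite cover, so there are also bad wirings of arbitrarily large girth.

The failure of uniformity persists under perturbation. Consider the map
\[
 (\sigma,[\eta])\mapsto\big(\ln|(K^*\eta)_e/\eta_e|-\sigma\big)_{e=1,2,3},
\]
where $\sigma\in\R$ and $[\eta]$ is a complex line in $\ker B^*$. It vanishes at the point found above, with $\sigma=\ln\kappa$. It is a local diffeomorphism there, because $|s|$ and $|1+s|$ are local coordinates for $\eta=(1,s,-1-s)$ when $s\notin\R$. For every nearby pair $(K,B)$ we therefore find $\sigma>0$, $0\ne\eta\in\ker B^*$ and angles $\theta_e$ with $e^{\mathrm i\theta_e}(K^*\eta)_e=e^\sigma\eta_e$. Characters of $I$ that approximate these angles give $\gamma_\pi(\Phi(\sigma))=O(1/q)$. By Lemma~\ref{lem:freq}(a), no pair $(M,k)$ serves all lattices, and by Theorem~\ref{thm:decay} their uniform spatial decay estimate fails too.

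\section{Conclusions}

For randomly wired copies of a fixed transport network, domain-uniform stabilizability in $L^2$ is decided by the cell and by the pipes that no actuator reaches. For accessible systems of balance laws it is decided by the cell alone. In both cases it is equivalent to uniform spatial decay in optimal boundary control. The constants obtained here are not explicit, and their dependence on the size of the cell remains open. So does an explicit formula for $k_\infty$ for systems that are not accessible. In particular, Theorem~\ref{thm:twoway} makes no statement about special junction laws such as Kirchhoff's.

\begin{thebibliography}{99}

\bibitem{AL} A.~Amit and N.~Linial. Random graph coverings I: General theory and graph connectivity. \emph{Combinatorica} 22, 2002.

\bibitem{BGM} J.~Banks, J.~Garza-Vargas and S.~Mukherjee. Point spectrum of periodic operators on universal covering trees. \emph{Int. Math. Res. Not.}, 2022.

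\bibitem{BaCo} G.~Bastin and J.-M.~Coron. \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}. Birkh\"auser, 2016.

\bibitem{BoCo} C.~Bordenave and B.~Collins. Eigenvalues of random lifts and polynomials of random permutation matrices. \emph{Ann. of Math.} 190, 2019.

\bibitem{BAB} A.~Braun, J.~Auriol and L.~Brivadis. Stabilization of 1D linear hyperbolic balance laws by integral difference control and application to networks stabilization. arXiv:2607.21060, 2026.

\bibitem{BDH} G.~Brito, I.~Dumitriu and K.~D.~Harris. Spectral gap in random bipartite biregular graphs and applications. \emph{Combin. Probab. Comput.} 31, 2022.

\bibitem{BZ} N.~Burq and M.~Zworski. Geometric control in the presence of a black box. \emph{J. Amer. Math. Soc.} 17, 2004.

\bibitem{Fr} J.~Friedman. Sheaves on graphs, their homological invariants, and a proof of the Hanna Neumann conjecture. \emph{Mem. Amer. Math. Soc.} 233, 2015.

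\bibitem{GOSW} S.~G\"ottlich, B.~Oppeneiger, M.~Schaller and K.~Worthmann. Spatial exponential decay of perturbations in optimal control of general evolution equations. Preprint, 2025.

\bibitem{GSW} S.~G\"ottlich, M.~Schaller and K.~Worthmann. Perturbations in PDE-constrained optimal control decay exponentially in space. \emph{ESAIM Control Optim. Calc. Var.} 31, 2025.

\bibitem{GS} L.~Gr\"une and M.~Sperl. Decaying sensitivity of the zero solution for a class of nonlinear optimal control problems. arXiv:2602.05020, 2026.

\bibitem{Ha} U.~Haagerup. An example of a non nuclear $C^*$-algebra, which has the metric approximation property. \emph{Invent. Math.} 50, 1979.

\bibitem{Ke} H.~Kesten. Symmetric random walks on groups. \emph{Trans. Amer. Math. Soc.} 92, 1959.

\bibitem{LCD} C.~Langbort, R.~S.~Chandra and R.~D'Andrea. Distributed control design for systems interconnected over an arbitrary graph. \emph{IEEE Trans. Automat. Control} 49, 2004.

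\bibitem{Lin} C.-T.~Lin. Structural controllability. \emph{IEEE Trans. Automat. Control} 19, 1974.

\bibitem{MSY} T.~Mai, R.~Speicher and S.~Yin. The free field: realization via unbounded operators and Atiyah property. \emph{J. Funct. Anal.} 285, 2023.

\bibitem{OSW} B.~Oppeneiger, M.~Schaller and K.~Worthmann. Spatial decay of perturbations in hyperbolic equations with optimal boundary control. arXiv:2502.11975, 2025.

\bibitem{SAZ} S.~Shin, M.~Anitescu and V.~M.~Zavala. Exponential decay of sensitivity in graph-structured nonlinear programs. \emph{SIAM J. Optim.} 32, 2022.

\bibitem{SLQ} S.~Shin, Y.~Lin, G.~Qu, A.~Wierman and M.~Anitescu. Near-optimal distributed linear-quadratic regulator for networked systems. \emph{SIAM J. Control Optim.} 61, 2023.

\bibitem{TWX} E.~Tr\'elat, G.~Wang and Y.~Xu. Characterization by observability inequalities of controllability and stabilization properties. \emph{Pure Appl. Anal.} 2, 2020.

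\bibitem{TW} M.~Tucsnak and G.~Weiss. \emph{Observation and Control for Operator Semigroups}. Birkh\"auser, 2009.

\end{thebibliography}
\end{document}
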